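# Monte Carlo Tree Search guided by Untrusted Symbolic Advice for MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Busatto-Gaston, Chakraborty and Raskin give convergence guarantees for Monte Carlo tree search (MCTS) under a symbolic advice, provided that the advice is strongly enforceable and allows an optimal strategy. We remove both assumptions and determine how much an advice helps. Suppose that $K$ of the $L$ paths of the unfolding satisfy the advice, and that an optimal strategy violates it with probability $\delta$. We give an anytime MCTS algorithm whose expected error after $n$ iterations is $O(\sqrt{K/n}+\min\{\delta,\sqrt{\delta L/n}\})$. The algorithm does not know $\delta$, and the bound is minimax optimal up to a universal constant. The bias and the failure probability decrease exponentially for every advice. The algorithm needs a SAT solver but no QBF solver.

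## 1 Introduction

A receding horizon controller repeatedly solves a finite-horizon problem in a Markov decision process (MDP). When the unfolding of the MDP is large, this is commonly done by Monte Carlo tree search, with domain knowledge directing the samples. Busatto-Gaston, Chakraborty and Raskin [3] proposed to express this knowledge as a logical formula over paths, called a *symbolic advice*.

Their main theorem [3, Section 4.1] concerns the UCT algorithm [11] with the actions pruned according to an advice $\varphi$. It states that the value at the root has bias $O((\ln n)/n)$ after $n$ iterations, and that the probability of recommending a suboptimal action tends to zero. It has two hypotheses. The advice must be *strongly enforceable*, so that chance cannot violate it, and it must satisfy the *optimality assumption*, so that pruning keeps an optimal strategy.

Both hypotheses are restrictive. A safety property often cannot be enforced with certainty, and even when it can, an optimal strategy may accept a small risk. Moreover, the conclusion is the same with and without advice, so it does not measure what the advice gains.

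**Contributions.** Let $L$ be the number of paths of length $H$ from the initial state, and let $K$ be the number of those that satisfy $\varphi$. The *defect* $\delta$ of $\varphi$ is the least probability with which an optimal strategy violates it. The hypotheses of [3] imply $\delta=0$.

We give an algorithm, *knockout MCTS*, that assumes nothing about $\varphi$. Its value $V_n$ and recommended action $a_n$ satisfy (Theorem 11)

$$\mathbb E|V_n-\mathsf{Val}^*|\le 360\Big(\sqrt{K/n}+\min\{\delta,\sqrt{\delta L/n}\}\Big),\qquad \mathbb P[a_n\text{ is suboptimal}]\le 2\exp\Big(-\frac{n\Delta^2}{C(K+\delta L)}\Big).$$

Here $\mathsf{Val}^*$ is the optimal value, $\Delta$ is the action gap at the root, and $C$ is universal. The bias is also exponentially small. Thus a correct advice replaces $L$ by $K$, an arbitrary advice costs at most a constant factor in the worst case, and in between the effective size is $K+\delta L$. There is no logarithmic factor, and no further dependence on the horizon or on the transition probabilities.

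These bounds follow from a result on *graded* advice (Theorem 10), which also covers families of advice and quantifies the benefit of a good simulation advice. Theorem 13 gives matching lower bounds, valid even for algorithms that know $\delta$.

Our selection and backpropagation rules differ from those of UCT, and a change of this kind is necessary. No algorithm that reports the average of all its payoffs, as UCT does, can meet our bounds (Proposition 15).

**Related works.** Symbolic advice has since been applied to scheduling [2] and combined with learned policies [4]. The proof in [3] uses a concentration result of [11] whose proof was shown to be incomplete by Shah, Xie and Xu [18]. They obtain the rate $O(n^{-1/2})$ with a polynomial exploration bonus. Chang [5] obtains a bias of $O((\ln n)/n)$ by running UCB1 over all strategies. The algorithm BRUE [9] separates exploration from evaluation, as we do, and reduces its simple regret exponentially. Exponential convergence without advice is therefore known. What is new here is the optimal dependence on an advice of unknown quality. We use none of these analyses and make no claim about the rate of UCT.

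Without advice, sample complexities linear in the size of the tree, up to logarithmic or horizon factors, are known from the study of extensive-form games [1, 10, 19]. See also [17] for tree MDPs. One could run such an algorithm on both the pruned and the full tree and keep the better strategy. Ignoring those factors, this gives the bound $\min\{\delta+\sqrt{K/n},\sqrt{L/n}\}$. For $\delta=K/L$ and $n\ge L^3/K^2$, it exceeds ours by a factor of order $\sqrt{L/K}$.

Guarantees in terms of the prior weight of a solution are known for deterministic search [15]. Bounds that involve a single reference strategy appear, with logarithmic factors, in offline reinforcement learning [16]. Lattimore [12] determined the price, in cumulative regret, of favouring some arms of a bandit, and Proposition 15 adapts his lower bound.

Our algorithm builds on three known ideas: elimination with geometrically increasing precision [6, 7], exploration in proportion to subtree sizes [8, 1, 10], and tree contraction [14]. We design a contraction that removes a constant fraction of the remaining choices while leaving the advised paths untouched. Its mistakes are then charged only to the probability of violating the advice.

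## 2 Preliminaries

### 2.1 Markov decision processes and plans

Let $M=(S,A,P,R,R_T)$ be a finite MDP with transition probabilities $P$, rewards $R$ and terminal rewards $R_T$. Every state has a nonempty set of legal actions. We fix an initial state $s_0$ and a horizon $H\ge1$. All paths start in $s_0$ and use transitions of positive probability. As in [3], the total reward of a path of length $H$ lies in $[0,1]$.

We write $\mathsf{Val}^*$ for the optimal expected total reward and $\mathsf{opt}$ for the set of optimal first actions. The gap $\Delta$ is $\mathsf{Val}^*$ minus the best value obtainable with a first action outside $\mathsf{opt}$.

An algorithm may know the rewards, the supports of the transitions and the advice. It accesses the probabilities only by sampling. In one *iteration* it generates a path of length $H$ by choosing actions and observing successors.

We fix an arbitrary, possibly probabilistic, *simulation strategy* $\tau$, and extend the unfolding of $M$ as follows. The *inner nodes* are the paths $p$ of length at most $H$. Besides the legal actions, which are available when $|p|<H$, each inner node has an action $\mathsf{sim}$ that leads with probability $1$ to a new *leaf* $\bar p$. At $\bar p$ the path $p$ is completed using $\tau$, and the *payoff* is the total reward of the completed path. Let $\mu(\ell)\in[0,1]$ be the mean payoff at the leaf $\ell$. Every node counts as its own ancestor and descendant.

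**Definition 1 (Plan).** A plan $\sigma$ assigns an available action to every inner node. It *reaches* a node $u$ if it plays all the actions on the branch to $u$.

Let $P(u)$ be the product of the transition probabilities on the branch to $u$. A plan visits each node $u$ that it reaches with probability $P(u)$. We write $\mathbb P_\sigma$ for the law of the leaf $\ell$ that it visits. Its value is

$$\mathsf{Val}(\sigma)=\sum_{\ell\text{ reached by }\sigma}P(\ell)\mu(\ell).$$

A plan induces a strategy of $M$, so $\mathsf{Val}(\sigma)\le\mathsf{Val}^*$. Conversely, a deterministic strategy is a plan that plays $\mathsf{sim}$ only at depth $H$. There are finitely many plans, and we let $\Gamma$ be the least positive value of $\mathsf{Val}^*-\mathsf{Val}(\sigma)$. If there is no suboptimal action (resp. plan), we set $\Delta=1$ (resp. $\Gamma=1$).

Let $Y$ be a set of leaves. We say that $\sigma'$ *preserves $\sigma$ on $Y$* if it reaches every leaf of $Y$ that $\sigma$ reaches. In that case

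$$\mathbb P_{\sigma'}[\ell\notin Y]\le \mathbb P_\sigma[\ell\notin Y]\qquad\text{and}\qquad \mathsf{Val}(\sigma)-\mathsf{Val}(\sigma')\le\mathbb P_\sigma[\ell\notin Y].\tag{1}$$

### 2.2 Sub-Gaussian variables

We use the standard Orlicz norm $\|G\|=\inf\{s>0:\mathbb E\,e^{G^2/s^2}\le2\}$. It satisfies the triangle inequality without any independence assumption. A deterministic bound on the norm that holds conditionally on the past also holds unconditionally. We need four more facts.

- **(G1)** If $\|G\|\le s$, then $\mathbb P[|G|\ge\epsilon]\le2e^{-\epsilon^2/s^2}$ and $\mathbb E|G|\le s$.
- **(G2)** A constant $y\ge 0$ has norm $y/\sqrt{\ln2}\le1.5\,y$.
- **(G3)** If $\mathbb P[E]\le e^{-y^2/s^2}$, then $\|y\mathbf 1_E\|\le s$.
- **(G4)** If $G$ is the centred average of at least $N$ independent variables in $[0,1]$, then $\|G\|\le1/\sqrt N$.

Fact (G1) follows from the inequalities of Markov and Jensen, and (G2) and (G3) from the definition. For (G4), let $\zeta$ be an independent standard Gaussian. Hoeffding's lemma gives $\mathbb E\,e^{NG^2}=\mathbb E\,e^{\sqrt{2N}\zeta G}\le\mathbb E\,e^{\zeta^2/4}=\sqrt2$.

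## 3 Monte Carlo tree search with knockout rounds

A search tree is described by a set $X$ of leaves. Let $A_X(p)$ be the set of actions played at $p$ on the branch to some leaf of $X$. A plan *follows* $X$ if, at every inner node $p$ that it reaches, it plays an action of $A_X(p)$, or plays $\mathsf{sim}$ when $A_X(p)=\emptyset$. We call $p$ a *choice node* if $|A_X(p)|\ge2$, and we set

$$d(X)=\sum_{p\text{ choice node}}(|A_X(p)|-1).$$

Counting children in the tree spanned by $X$ gives $d(X)\le|X|$. If $d(X)=0$, all plans that follow $X$ behave identically.

A *round* takes a search tree $X$ with $d(X)>0$, a set $Y\subseteq X$ of *protected* leaves and an integer $m\ge1$. It returns a search tree $X'\subseteq X$.

**Definition 2 (Skeleton and exits).** The skeleton $Z$ is the set of ancestors of the choice nodes and of the leaves in $Y$. An exit is a pair $(p,a)$ such that $p\in Z$, $a\in A_X(p)$, and no $a$-successor of $p$ lies in $Z$. A *tip* is an inner node of $Z$ with no child in $Z$.

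A branch that leaves $Z$ never returns to it, and meets no further choice node, exit or protected leaf. In particular, a branch passes through at most one exit. A tip is a choice node, so it carries at least two exits.

We cut $Z$ into *chains* by keeping the edge from a node to a child exactly when this is its only child in $Z$. Each chain is a descending path whose last node has either no child or at least two children in $Z$.

**Definition 3 (Duels).** In each chain, list the exits from the deepest to the shallowest. Pair the first with the second, the third with the fourth, and so on. Each pair $e$ is a duel. Its *top* $p_e$ is the shallower of the nodes of its two exits, which may coincide. We write $D$ for the number of duels.

Let $x=(q,a)$ be an exit of a duel $e$. Its *continuation* $\sigma_x$ is the following way of playing from $p_e$. On the chain above $q$, it plays the action leading towards $q$. At $q$ it plays $a$. Outside $Z$ it plays the only action that follows $X$. This covers every case, because a transition that leaves the chain above $q$ also leaves $Z$. Two properties follow.

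- **(C1)** The continuation $\sigma_x$ reaches no protected leaf and plays no exit other than $x$.
- **(C2)** A plan that follows $X$ and *uses* $x$, meaning that it reaches $q$ and plays $a$, behaves as $\sigma_x$ from $p_e$ on.

All exits start with score $0$. The round performs $mD$ iterations, each with three phases.

**Selection phase.** Let $D(p)$ be the number of duels whose top is a descendant of $p$. Start at the root. At a node $p$ with $D(p)>0$, draw one of these $D(p)$ duels uniformly.

- If its top is $p$, the duel is *selected*. Choose one of its exits $x$ with a fair coin, and follow $\sigma_x$ to a leaf.
- Otherwise, play the action leading towards its top, sample the successor, and make a new draw there.

At a node with $D(p)=0$, play $\mathsf{sim}$ and select no duel.

**Simulation phase.** Complete the path with $\tau$ and observe the payoff $v$.

**Backpropagation phase.** If a duel was selected, add $v-\frac12$ to the score of the chosen exit.

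After the last iteration, the exit with the lower score loses each duel, with ties broken by a fixed rule. We obtain $X'$ by deleting from $X$ every leaf whose branch passes through a losing exit.

**Theoretical analysis.** We show that a round removes many choices, and then that it loses little value.

**Lemma 4.** We have $Y\subseteq X'\neq\emptyset$ and $d(X')=d(X)-D\le\frac34\,(d(X)+|Y|)$.

*Proof.* The branch to a protected leaf passes through no exit, so $Y\subseteq X'$. The leaves of $X$ behind a non-losing exit also survive. Two exits of each tip are paired with each other, so each tip keeps an exit. Every node of $Z$ is an ancestor of a tip or of a protected leaf, and hence of a leaf of $X'$. In particular $X'\ne\emptyset$.

It follows that, for an inner node $p\in Z$, the set $A_{X'}(p)$ is nonempty and is obtained from $A_X(p)$ by removing the losing exits. For $p\notin Z$, the set $A_X(p)$ has at most one element, and it is unchanged unless $p$ lies behind a losing exit. Therefore $d(X')=d(X)-D$.

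Let $\nu$ be the number of exits and $b$ the number of tips. Each tip has a duel of its own, so $b\le D$. The tree $Z$ has $|Y|+b$ childless nodes and fewer branching nodes, so it has at most $2(|Y|+b)$ chains. Each chain has at most one unpaired exit. Hence

$$\nu\le2D+2(|Y|+b)\le4D+2|Y|.$$

At an inner node $p\in Z$, every action of $A_X(p)$ is an exit or leads to a child in $Z$. The tree $Z$ has $|Z|-1$ edges and $|Z|-|Y|$ inner nodes, and it contains all choice nodes. Thus

$$d(X)\le\nu+(|Z|-1)-(|Z|-|Y|)\le4D+3|Y|.$$

So $D\ge(d(X)-3|Y|)/4$, which is the stated inequality. ∎

**Lemma 5.** Let $\sigma$ be a plan that follows $X$. There are a plan $\sigma'$ and a number $\Lambda\ge0$, both determined by the outcome of the round, such that $\sigma'$ follows $X'$, preserves $\sigma$ on $Y$, and

$$\mathsf{Val}(\sigma)-\mathsf{Val}(\sigma')\le\Lambda,\qquad \|\Lambda\|\le\sqrt{\frac{8\,\mathbb P_\sigma[\ell\notin Y]}{3m}}.$$

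*Proof.* Let $U$ be the set of duels in which $\sigma$ uses an exit. By (C1) and (C2), for $e\in U$ the plan $\sigma$ uses only one exit at or below $p_e$. So if $e\ne e'$ are in $U$, neither of $p_e$ and $p_{e'}$ is an ancestor of the other. The visits to these tops are therefore disjoint events, and each of them excludes a protected leaf. Hence

$$\sum_{e\in U}P(p_e)\le\mathbb P_\sigma[\ell\notin Y].\tag{2}$$

Define $\sigma'$ from $\sigma$ by playing, from each $p_e$ with $e\in U$, the continuation of the winner of $e$. This plan follows $X$ and uses no losing exit. By the description of $A_{X'}$ in the proof of Lemma 4, it follows $X'$. It preserves $\sigma$ on $Y$, since $\sigma$ reaches no protected leaf below these tops.

Let $g_e\in[0,1]$ be the absolute difference between the mean payoffs of the two continuations of $e$, started at $p_e$. Let $E_e$ be the event that a strictly worse continuation wins. Then $\mathsf{Val}(\sigma)-\mathsf{Val}(\sigma')$ is at most

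$$\Lambda=\sum_{e\in U}P(p_e)\,g_e\,\mathbf 1_{E_e}.$$

We next compute the probability $\pi_e$ that an iteration selects $e$. Let $D(p,a)$ be the sum of $D(p')$ over the $a$-successors $p'$ of $p$. Let $p_0,a_0,\dots,p_h=p_e$ be the branch to $p_e$. Since $D(p_0)=D$,

$$\pi_e=\frac{P(p_e)}{D(p_h)}\prod_{i<h}\frac{D(p_i,a_i)}{D(p_i)}=\frac{P(p_e)}{D\,Q(p_e)},\qquad\text{where}\quad Q(p_e)=\prod_{i<h}\frac{D(p_{i+1})}{D(p_i,a_i)}.$$

The ratios $D(p')/D(p,a)$ form a probability distribution on the $a$-successors of $p$ whenever $D(p,a)>0$. Run $\sigma$ with these transition probabilities, and stop where they are undefined. For $e\in U$ this process visits $p_e$ with probability $Q(p_e)$, and the visits are again disjoint events. Thus

$$\sum_{e\in U}Q(p_e)\le1.\tag{3}$$

Fix $e$ with $g_e>0$. Let $\xi$ be the change, in one iteration, of the score of the better exit minus the score of the worse one. If $e$ is not selected, then $\xi=0$. Given that $e$ is selected, $\xi$ lies in $[-\frac12,\frac12]$ and has mean $g_e/2$. By Hoeffding's lemma,

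$$\mathbb E\,e^{-2g_e\xi}\le1-\pi_e+\pi_e\,e^{-g_e^2/2}\le1-\tfrac38\pi_eg_e^2.$$

The $mD$ iterations are independent and identically distributed. On $E_e$ the sum of their increments is at most $0$, so Markov's inequality gives

$$\mathbb P[E_e]\le\exp\Big(-\frac{3m\,P(p_e)\,g_e^2}{8\,Q(p_e)}\Big).$$

By (G3), the term of $e$ in $\Lambda$ has norm at most $\sqrt{8P(p_e)Q(p_e)/(3m)}$. We sum over $U$ and conclude by the Cauchy–Schwarz inequality, (2) and (3). ∎

## 4 Untrusted symbolic advice for MCTS

A symbolic advice $\varphi$ is a formula evaluated on paths of length $H$. Recall that $K$ of these $L$ paths satisfy it. An unsatisfiable advice is replaced by the advice $\top$ that accepts every path, so that $K\ge1$.

**Definition 6 (Defect).** The defect $\delta$ of $\varphi$ is the minimum, over the optimal deterministic strategies, of the probability of generating a path that violates $\varphi$.

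In [3], an action is allowed at $p$ if some extension of $p$ through it satisfies $\varphi$. It is shown there that, for a strongly enforceable advice, every path of length $H$ made of allowed actions satisfies $\varphi$. The optimality assumption says that an optimal deterministic strategy plays only allowed actions. The two hypotheses together thus give $\delta=0$.

Our algorithm accepts a more general kind of advice, in which a low cost expresses high trust.

**Definition 7 (Graded advice).** A graded advice is a function $c$ from the leaves to $[1,\infty]$ such that $\sum_\ell1/c(\ell)\le1$.

**Example 8.** A symbolic advice $\varphi$ defines the graded advice

$$c_\varphi(\bar p)=\begin{cases}2K&\text{if }|p|=H\text{ and }p\models\varphi,\\ 2L&\text{if }|p|=H\text{ and }p\not\models\varphi,\\ \infty&\text{if }|p|<H.\end{cases}$$

A probabilistic strategy, such as a learned policy, also defines one. If every action has at most $\beta$ successors, give the leaf of a path of length $H$ the cost $\beta^H$ divided by the product of the probabilities of its actions, and give the other leaves the cost $\infty$.

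A simulation advice $\psi$ enters through $\tau$. For instance, $\tau$ may choose uniformly among the actions allowed by $\psi$, and among all legal actions if there is none. Any $\psi$ can be used. Unlike [3], we do not condition the stochastic transitions on $\psi$, because this can overestimate the value of a node.

### 4.1 MCTS under untrusted advice

Knockout MCTS under a graded advice $c$ runs *epochs* with parameters $N=1,2,4,\dots$. Let $\gamma=7/8$. In the epoch $N$, set

$$t_k=N\gamma^k,\qquad Y_k=\{\ell:c(\ell)\le t_k\},\qquad m_k=\lceil\gamma^{-k}\rceil\qquad(k\ge0).$$

The epoch lasts exactly $10N$ iterations and proceeds as follows.

1. Start with $X_0=Y_0$.
2. For $k=0,1,\dots$, as long as $d(X_k)>0$, run a round on $(X_k,Y_k,m_k)$ and call the result $X_{k+1}$.
3. Spend the remaining iterations on the plan that follows the final search tree, and average their payoffs.

Step 2 is well defined, since $Y_{k+1}\subseteq Y_k\subseteq X_{k+1}$ by Lemma 4. The least trusted leaves thus compete first, at low precision. The most trusted ones enter when few choices remain and the precision is high.

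After $n$ iterations the algorithm outputs the plan $\hat\sigma_n$ and the average $V_n$ of the last completed epoch. It recommends the first action $a_n$ of $\hat\sigma_n$, or an action drawn from $\tau$ if that action is $\mathsf{sim}$. For $n<10$ it outputs any plan and $V_n=\frac12$. We measure both outputs by

$$\mathsf{err}_n=\max\big\{|V_n-\mathsf{Val}^*|,\ \mathsf{Val}^*-\mathsf{Val}(\hat\sigma_n)\big\}.$$

**Theoretical analysis.** We first check that the rounds fit in the epoch.

**Lemma 9.** Step 2 ends after $O(\ln(2N))$ rounds and uses fewer than $9N$ iterations.

*Proof.* Let $d_k=d(X_k)$, with $d_k=0$ after the last round. Definition 7 gives $d_0\le|Y_0|\le N$, and Lemma 4 gives $d_{k+1}\le\frac34(d_k+|Y_k|)$ and $d_{k+1}\le d_k$. Once $t_k<1$, the set $Y_k$ is empty and $d_k$ decreases geometrically. This bounds the number of rounds.

Summing a geometric series for each leaf, we get

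$$\sum_k|Y_k|\gamma^{-k}=\sum_\ell\ \sum_{k\ge 0:\ \gamma^{-k}\le N/c(\ell)}\gamma^{-k}\le\sum_\ell\frac{8N}{c(\ell)}\le8N.$$

The finite sum $B=\sum_kd_k\gamma^{-k}$ therefore satisfies $B\le N+\frac67(B+8N)$, that is, $B\le55N$. Round $k$ has $d_k-d_{k+1}$ duels. The number of iterations is thus at most

$$\sum_k(d_k-d_{k+1})(\gamma^{-k}+1)=B-\gamma(B-d_0)+d_0\le\frac{55N+15N}{8}<9N.\qquad∎$$

**Theorem 10.** Consider knockout MCTS under a graded advice $c$. For a plan $\sigma$, let

$$F(t)=\mathbb P_\sigma[c(\ell)>t],\qquad J(t)=\int_0^{\sqrt t}\sqrt{F(u^2)}\,du.$$

For every plan $\sigma$, every real $t\ge1$ and every $n\ge1$, there is a random variable $G\ge0$ such that

$$\mathsf{err}_n\le\mathsf{Val}^*-\mathsf{Val}(\sigma)+F(t)+G,\qquad\|G\|\le\frac{180\,J(t)}{\sqrt n}.$$

*Proof.* Since $c\ge1$, we have $J(t)\ge1$. For $n<10$ we can take $G=1$. Otherwise let $N$ be the parameter of the last completed epoch. It is not random, and $n<10(4N-1)<40N$.

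We follow $\sigma$ through the rounds. Let $\sigma_0$ be a plan that follows $X_0$ and agrees with $\sigma$ at every node $p$ with $\sigma(p)\in A_{X_0}(p)$. It preserves $\sigma$ on $X_0=Y_0$. Given $\sigma_k$, apply Lemma 5 to round $k$, conditionally on the earlier rounds, to obtain $\sigma_{k+1}$ and $\Lambda_k$. After the last round, set $\sigma_{k+1}=\sigma_k$ and $\Lambda_k=0$. The last plan of this sequence behaves as $\hat\sigma_n$.

The sets $Y_k$ decrease, so by induction both $\sigma_k$ and $\sigma_{k+1}$ preserve $\sigma$ on $Y_k$. By (1), $\mathbb P_{\sigma_k}[\ell\notin Y_k]\le F(t_k)$ for every outcome of the earlier rounds. Since $m_k\ge N/t_k$, Lemma 5 yields

$$\|\Lambda_k\|\le\sqrt{\frac{8\,t_kF(t_k)}{3N}}.\tag{4}$$

Let $t'=\min\{t,N\}$, and let $j$ be the least index with $t_j\le t'$. The set $\{\ell:c(\ell)\le t'\}$ equals $Y_0$ if $j=0$, and is contained in $Y_{j-1}$ otherwise. In both cases $\sigma_j$ preserves $\sigma$ on it. By (1) and Lemma 5,

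$$\mathsf{Val}(\sigma)-\mathsf{Val}(\hat\sigma_n)\le F(t')+\sum_{k\ge j}\Lambda_k.$$

The inequality on $\mathsf{err}_n$ therefore holds with

$$G=\sum_{k\ge j}\Lambda_k+\big(F(t')-F(t)\big)+|V_n-\mathsf{Val}(\hat\sigma_n)|.$$

We bound the norms of the three terms. As $F$ is nonincreasing,

$$\int_{\sqrt{t_{k+1}}}^{\sqrt{t_k}}\sqrt{F(u^2)}\,du\ge(1-\sqrt\gamma)\sqrt{t_kF(t_k)}.$$

With (4), the first term has norm at most

$$\frac{\sqrt{8/3}}{1-\sqrt\gamma}\cdot\frac{J(t)}{\sqrt N}\le25.5\,\frac{J(t)}{\sqrt N}.$$

The second term is a constant. It vanishes if $t\le N$, and is otherwise at most $F(N)\le\sqrt{F(N)}\le J(t)/\sqrt N$. By (G2) its norm is at most $1.5\,J(t)/\sqrt N$.

By Lemma 9, conditionally on Step 2, $V_n$ is the average of at least $N$ independent payoffs of mean $\mathsf{Val}(\hat\sigma_n)$. By (G4) the third term has norm at most $1/\sqrt N\le J(t)/\sqrt N$.

Altogether $\|G\|\le28\,J(t)/\sqrt N$, and $28\sqrt{40}<180$. ∎

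We can now prove the main result.

**Theorem 11.** Let $M$ be any MDP, $\varphi$ any symbolic advice and $\tau$ any simulation strategy. Let $W=K+\delta L$ and $C=360^2$. For all $n\ge1$ and $\epsilon>0$, knockout MCTS under $c_\varphi$ satisfies the following.

1. $\mathbb P[\mathsf{err}_n\ge\epsilon]\le2e^{-n\epsilon^2/(CW)}$ and $\mathbb P[\mathsf{err}_n\ge\delta+\epsilon]\le2e^{-n\epsilon^2/(CK)}$.
2. $\mathbb E[\mathsf{err}_n]\le360\big(\sqrt{K/n}+\min\{\delta,\sqrt{\delta L/n}\}\big)$.
3. The bias satisfies $|\mathbb E[V_n]-\mathsf{Val}^*|\le2e^{-n\Gamma^2/(CW)}$.
4. The failure probability satisfies $\mathbb P[a_n\notin\mathsf{opt}]\le2e^{-n\Delta^2/(CW)}$.

*Proof.* Let $\sigma$ be an optimal deterministic strategy that attains the defect. Then $F(t)\le\delta$ for $t\ge2K$, and $F(t)=0$ for $t\ge2L$. Hence

$$J(2K)\le\sqrt{2K},\qquad J(2L)\le\sqrt{2K}+\sqrt{2\delta L}\le2\sqrt W.$$

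Theorem 10 with $t=2L$ gives $\|\mathsf{err}_n\|\le360\sqrt{W/n}$. With $t=2K$ it gives $\mathsf{err}_n\le\delta+G$, where $\|G\|\le360\sqrt{K/n}$. Items 1 and 2 follow from (G1).

If $n<80K$, the bounds of items 3 and 4 exceed $1$. Otherwise the last completed epoch has $N>2K$, so its search tree is nonempty and $\hat\sigma_n$ starts with an action of $M$. Then $a_n\notin\mathsf{opt}$ implies $\mathsf{err}_n\ge\Delta$. Moreover $\mathbb E[V_n]=\mathbb E[\mathsf{Val}(\hat\sigma_n)]$, and $\mathsf{Val}^*-\mathsf{Val}(\hat\sigma_n)$ lies in $\{0\}\cup[\Gamma,1]$. So the bias is at most $\mathbb P[\mathsf{err}_n\ge\Gamma]$. Both items now follow from item 1. ∎

Items 3 and 4 strengthen the two conclusions of [3] and require neither of its hypotheses. When those hypotheses hold, $W=K$, and the size of the pruned part of the tree does not appear at all.

Theorem 10 also lets us use several advice at once.

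**Corollary 12.** Let $\Phi_i$ be finitely many nonempty sets of paths of length at most $H$, with weights $q_i>0$ of sum at most $1$. Let $c(\bar p)=\min\{|\Phi_i|/q_i:p\in\Phi_i\}$, where $\min\emptyset=\infty$. Under $c$, for every $i$, every plan $\sigma$ and every $n\ge 1$,

$$\mathbb E[\mathsf{err}_n]\le\mathsf{Val}^*-\mathsf{Val}(\sigma)+\mathbb P_\sigma[\mathsf{sim}\text{ is played outside }\Phi_i]+180\sqrt{\frac{|\Phi_i|}{q_in}}.$$

*Proof.* We have $\sum_\ell1/c(\ell)\le\sum_iq_i\le1$. Apply Theorem 10 with $t=|\Phi_i|/q_i$, and use $J(t)\le\sqrt t$ and (G1). ∎

For example, let $\Phi_h$ be the set of prefixes of length $h$ of the paths that satisfy $\varphi$, with $q_h=1/((h+1)(h+2))$ for $0\le h\le H$. Suppose that $\delta=0$ and that $\tau$ is optimal from some unknown depth $h$ on. Then the expected error is at most $180(h+2)\sqrt{|\Phi_h|/n}$, whatever the size of the tree below depth $h$. This quantifies the benefit of a good simulation advice.

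### 4.2 Implementation with a satisfiability solver

As in [3], suppose that the paths of length $H$, and those that satisfy $\varphi$, are in bijection with the models of two Boolean formulas. The epoch $N$ needs only the leaves with $c_\varphi(\ell)\le N$ and their costs.

For each formula we enumerate models with blocking clauses, and stop after $\lfloor N/2\rfloor+1$ calls to the solver. If the enumeration is complete, we know the models and their number. Otherwise the corresponding cost, $2K$ or $2L$, exceeds $N$, and the leaves of that cost are not needed. The algorithm thus needs no prior knowledge of $K$, $L$ or $\delta$.

The search tree has $O(NH)$ nodes. The skeleton, the duels and the counters $D(p)$ of a round are obtained by traversing it. Hence $n$ iterations take polynomial time and $O(n)$ SAT calls, in addition to the cost of sampling transitions and running $\tau$. No enforceable advice is extracted, so no QBF solver is used.

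## 5 Lower bounds

A *coin* is an action that leads to a final reward of $1$ with some probability in $(0,1)$, and to $0$ otherwise. Suppose that two instances differ only in the probability of one coin, which is $x$ in the first and $x'$ in the second. Suppose that an algorithm plays this coin $\bar n$ times on average in the first instance. The chain rule for relative entropy and the Bretagnolle–Huber inequality [13, Chapters 14 and 15] give, for every event $E$,

$$\mathbb P[E]+\mathbb P'[E^c]\ge\tfrac12\exp(-\bar n\,\mathrm{kl}(x,x')),\tag{5}$$

where $\mathrm{kl}$ is the relative entropy between Bernoulli laws. For $0\le y\le\frac14$,

$$\mathrm{kl}(\tfrac12,\tfrac12+y)=-\tfrac12\ln(1-4y^2)\le\tfrac83y^2,\qquad \mathrm{kl}(\tfrac12-y,\tfrac12+y)=2y\ln\tfrac{1+2y}{1-2y}\le16y^2.\tag{6}$$

Let $\mathcal C(K,L,\delta)$ be the class of instances with at most $L$ paths, at most $K$ advised paths and defect at most $\delta$. The bounds of Theorem 11 hold throughout this class.

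**Theorem 13.** Let $4\le K\le L$, $\delta\in[0,1]$, $n\ge1$ and $0<\epsilon\le\frac18$. Set $W_\epsilon=K+\delta L$ if $\epsilon\le\delta/8$, and $W_\epsilon=K$ otherwise. For every algorithm, each of the probabilities

$$\mathbb P[a_n\notin\mathsf{opt}]\qquad\text{and}\qquad\mathbb P\big[|V_n-\mathsf{Val}^*|\ge\epsilon/2\big]$$

is at least $\frac14e^{-100n\epsilon^2/W_\epsilon}$ on some instance of $\mathcal C(K,L,\delta)$ with $H=2$ and $\Delta=\epsilon$. Moreover,

$$\sup_{\mathcal C(K,L,\delta)}\mathbb E|V_n-\mathsf{Val}^*|\ge\frac1{440}\Big(\min\{1,\sqrt{K/n}\}+\min\{\delta,\sqrt{\delta L/n}\}\Big).$$

*Proof.* Take an integer $r\ge1$ and a probability $q\ge8\epsilon$. The root has two actions. The action $\mathsf{stop}$ starts a single path of reward $\frac12+\epsilon$. The action $\mathsf{go}$ leads with probability $q$ to a state $s_1$ that offers $r$ coins, and otherwise to a single path of reward $\frac12$. There are $2r+2$ paths, or $2r+1$ if $q=1$.

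In $M_0$ all coins are fair, so $\mathsf{stop}$ is optimal and $\mathsf{Val}^*=\frac12+\epsilon$. In $M_i$ the coin $i$ has probability $\frac12+2\epsilon/q$, so $\mathsf{go}$ is optimal and $\mathsf{Val}^*=\frac12+2\epsilon$. In both cases $\Delta=\epsilon$.

In $M_0$ the state $s_1$ is visited at most $qn$ times on average, so some coin $i$ has $\bar n\le qn/r$. By (6), $\bar n\,\mathrm{kl}(\frac12,\frac12+2\epsilon/q)\le 11n\epsilon^2/(qr)$. Apply (5) to the events $\{a_n=\mathsf{go}\}$ and $\{V_n\ge\frac12+\frac32\epsilon\}$. Each of the two probabilities in the statement is then at least $\frac14e^{-11n\epsilon^2/(qr)}$ in $M_0$ or in $M_i$.

Two choices of parameters put these instances in $\mathcal C(K,L,\delta)$.

- Take $q=1$, $r=\lfloor(K-1)/2\rfloor\ge K/4$ and $\varphi=\top$. The defect is $0$.
- If $\epsilon\le\delta/8$, take $q=\delta$, $r=\lfloor(L-2)/2\rfloor\ge L/5$, and let $\varphi$ say that $s_1$ is avoided. At most two paths are advised, and the defect is at most $\delta$.

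The better available choice has $qr\ge W_\epsilon/9$, which proves the first claim.

For the second claim, use $\epsilon=\frac1{10}\min\{1,\sqrt{K/n}\}$ and, if $\delta>0$, also $\epsilon=\frac1{10}\min\{\delta,\sqrt{\delta L/n}\}$. In both cases $100n\epsilon^2/W_\epsilon\le1$, so the supremum is at least $\epsilon/(8e)$. Average the two bounds and use $160e<440$. ∎

The expected error in Theorem 11 is therefore optimal up to a universal constant, given the trivial bound $\mathsf{err}_n\le1$. The exponents of the tail and of the failure probability are also optimal up to a universal constant, both for $\epsilon\le\delta/8$ and for $2\delta\le\epsilon\le\frac18$. In the latter range one uses the second bound of item 1.

The second family also shows the risk in trusting an advice. The strongly enforceable advice that [3] extracts from $\varphi$ allows only $\mathsf{stop}$. On $M_i$, pruning then fails with probability $1$ for every $n$.

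We end with two results on the design of the algorithm, proved in Appendix A. The first says that the summability condition of Definition 7 is necessary up to a constant.

**Proposition 14.** Consider the MDPs of horizon $1$ whose actions are $r$ coins, and let $c_1,\dots,c_r>0$. Suppose that an algorithm satisfies $\mathbb E|V_n-\mathsf{Val}^*|\le\sqrt{c_i/n}$ for all $n$ whenever coin $i$ is optimal. Then $\sum_i1/c_i\le1000$.

The second says that the averaging rule of UCT cannot be kept, whatever the selection rule.

**Proposition 15.** Consider the MDPs of horizon $1$ with one advised action of reward $\frac12$ and $r$ unadvised coins. Suppose that $V_n$ is the average payoff of all $n$ iterations. Let $b_0$ be the worst bias over the instances of defect $0$, and $b_1$ the worst bias over all instances. Then $b_1>1/64$ or $b_0b_1\ge r/(370n)$.

For such an algorithm, the guarantee $b_0=O(1/\sqrt n)$ forces $b_1=\Omega(\min\{1,r/\sqrt n\})$. On the same instances, knockout MCTS has both $b_0=O(1/\sqrt n)$ and $b_1=O(\sqrt{r/n})$.

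## 6 Conclusion and future works

A symbolic advice need not be enforceable, or compatible with optimal play, to guide MCTS with guarantees. In the worst case, its usefulness is determined by the number of paths it accepts and by the probability that an optimal strategy violates it. One algorithm attains the optimal error for all values of these parameters.

Our bounds are minimax and their constants have not been optimised. We have not evaluated the algorithm experimentally. The count $K$ includes stochastic branching, and it would be useful to refine it for a given MDP. We also leave open whether the integral $J(t)$ in Theorem 10 can be replaced by the square root of the expected cost of the reference plan, with no logarithmic loss.

## A Remaining lower bounds

*Proof of Proposition 14.* Let $\epsilon_i=\sqrt{c_i/n}$, with $n$ so large that $16\epsilon_i\le\frac14$ for all $i$. In $M_0$ all coins are fair, and hence all are optimal. Let $\bar n_i$ be the expected number of plays of coin $i$ in $M_0$. In $M_i$, raise the probability of coin $i$ to $\frac12+16\epsilon_i$.

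In both $M_0$ and $M_i$ the expected error is at most $\epsilon_i$. Let $E=\{V_n\ge\frac12+8\epsilon_i\}$. By Markov's inequality, $E$ has probability at most $\frac18$ in $M_0$, and $E^c$ has probability at most $\frac18$ in $M_i$. Then (5) and (6) give

$$\bar n_i\cdot\frac83\cdot\frac{256\,c_i}{n}\ge\ln2,$$

so $1/c_i\le1000\,\bar n_i/n$. We conclude using $\sum_i\bar n_i=n$. ∎

*Proof of Proposition 15.* We follow the idea of [12]. Let $0<y\le\frac14$. In $M_0$ every coin has probability $\frac12-y$. The defect is $0$, and the bias is $y/n$ times the expected number of plays of coins. Some coin $i$ is therefore played at most $nb_0/(yr)$ times on average. In $M_i$, raise its probability to $\frac12+y$.

Let $E$ be the event that the advised action is played fewer than $n/2$ times. The bias is at least $\frac y2\,\mathbb P_{M_0}[E]$ in $M_0$, and at least $\frac y2\,\mathbb P_{M_i}[E^c]$ in $M_i$. By (5) and (6),

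$$b_1\ge\frac y8\exp\Big(-\frac{16\,n\,y\,b_0}{r}\Big).$$

In particular $b_1>0$. If $b_1\le1/64$, take $y=16b_1$. This gives $256\,n\,b_0b_1/r\ge\ln2$, and hence $b_0b_1\ge r/(370n)$. ∎
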